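# The Reach of Causal Relevance in Finite Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stable causal theory, X affects Y with Z held fixed whenever some directed path from X to Y avoids Z. We determine how strong these effects can be when the graph may have cycles, each variable takes at most $q$ values, and the equations have a unique solution under every intervention. In the worst case over graphs, the largest effect that one theory can secure along all paths of at most $\ell$ arrows equals the probability that a random permutation of $\ell+1$ objects has at most $q-2$ descents. For binary variables this is $1/(\ell+1)!$. With independent disturbances, effects can always be secured up to distance $q-2$, and in some graphs no further. Hence, for every $q$, some graph is the causal graph of no stable $q$-valued theory with independent disturbances. We also construct graphs of bounded degree on $n$ nodes in which, for $q\le n^{1/4-\varepsilon}$, every theory makes some predicted effect exponentially small in $n$, however its disturbances are correlated.

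## 1 Introduction

In [Galles and Pearl, 1997], causal irrelevance was given a graphical characterization. Their Theorem 2 says that in a *stable* theory, one whose irrelevances survive changes in its functions, X is probabilistically irrelevant to Y given Z exactly when Z intercepts every directed path from X to Y. The theorem allows cycles and finite domains. One would like to strengthen it in two ways: every graph should have stable theories of a simple kind, and these should make the predicted effects large enough to detect. This paper shows how far such a strengthening can go.

For acyclic graphs, the corresponding questions about conditional independence are well studied. Faithful distributions exist and are typical [Spirtes *et al.*, 1993, Meek, 1995, Boeken *et al.*, 2024], although a large share of linear Gaussian parameters come close to violating faithfulness [Uhler *et al.*, 2013]. Work on uniquely solvable theories has developed their logic [Halpern, 2000, Bonet, 2001] and their Markov properties [Bongers *et al.*, 2021]. The nearest result in form that we know concerns a different, dynamical property: for each alphabet, some graphs carry no expansive automata network [Bridoux *et al.*, 2019]. We know of no earlier bound on the size of causal effects that holds for *every* uniquely solvable theory on a given graph with a given number of values.

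To see why there should be one, consider a network of stations, each of which sounds an alarm when it hears a station that it monitors. Without loops, an alarm set off anywhere reaches every station downstream. With a loop, the alarm can sustain itself, and the equations have two solutions. A standard remedy is to let the alarm have $q$ levels and lose one level at each step. This restores uniqueness but limits the range. If the stations share a random ranking, they can do better by dropping a level only on steps that go down in rank.

Our main result is that both remedies are exactly optimal in the worst case over graphs. The first is optimal among theories with independent disturbances, and the second among all theories. No monotonicity or other form is assumed of the competing mechanisms.

Section 2 defines the size of an effect. Section 3 finds the exact rate at which effects must decay with distance. Section 4 treats graphs of bounded degree, and lets the number of values grow with the graph.

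## 2 Causal Theories and Their Effects

Graphs are finite and directed, with no arrow from a node to itself. We identify nodes with variables. A path has distinct nodes, while a walk need not. Throughout, $q\ge2$.

**Definition 1** (Theory on a Graph) *A $q$-valued theory $T$ on a graph $G$ gives each node $v$ between 2 and $q$ values and an equation*
$$x_v=f_v(\mathbf{pa}_v,u),$$
*where $\mathbf{pa}_v$ lists the values of the parents of $v$, and $u$ is an exogenous state with distribution $P(u)$. For each $u$, the equations must have exactly one solution, and so must every subtheory obtained by replacing some equations with constants.*

*The theory has* independent disturbances *if $u=(u_v)_v$ has independent components and each $f_v$ reads only the component $u_v$. We call $G$ the* causal graph *of $T$ if each $f_v$ depends on every parent of $v$, for some state and some values of the other parents.*

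The uniqueness requirement is that of [Galles and Pearl, 1997]. Only finitely many functions of $\mathbf{pa}_v$ exist, so we take the set of states to be finite, each with positive probability. We write $Y_{xz}(u)$ for the value of $Y$ when $X$ is set to $x$ and $Z$ to $z$, and $P(y\mid\hat x,\hat z)$ for its distribution.

**Definition 2** (Distance and Effect) *A* triple *$(X,Z,Y)$ consists of two distinct nodes $X,Y$ and a set $Z$ containing neither. Its* distance *is the least number of arrows in a directed path from $X$ to $Y$ that avoids $Z$, or $\infty$ if there is none. Its* effect *is*
$$\operatorname{eff}(X,Z,Y)=\max_{x,x',z}\ \frac12\sum_y\bigl|P(y\mid\hat x,\hat z)-P(y\mid\hat x',\hat z)\bigr|.$$
*Its* relevance *$\operatorname{rel}(X,Z,Y)$ is the probability of the set of states $u$ such that $Y_{xw}(u)\ne Y_{x'w}(u)$ for some set $W\supseteq Z$ with $X,Y\notin W$ and some values $x,x',w$.*

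Probabilistic causal irrelevance, $CI_P(X,Z,Y)$, is the statement $\operatorname{eff}=0$. Deterministic causal irrelevance, $CI_T(X,Z,Y)$, is the statement $\operatorname{rel}=0$. We always have $\operatorname{eff}\le\operatorname{rel}$. Our constructions make eff large and our impossibility results make rel small, so all of them apply to both notions.

**Definition 3** (Faithfulness) *A theory on $G$ is* faithful *to $G$ if every triple at finite distance has positive effect.*

By Theorem 2 of [Galles and Pearl, 1997], a stable theory is faithful to its causal graph. (In the definition of stability, we allow a replacement function to ignore some of its arguments.) Conversely, the irrelevances of a faithful theory are all interceptions, so it is stable.

## 3 Causal Relevance at a Distance

### 3.1 Comparison to Acyclic Theories

All our positive results come from one construction. Suppose that each state $u$ gives each arrow a cost $c_u(v,w)\in\{0,1\}$, and that every directed cycle has positive cost. On the values $\{0,\dots,q-1\}$, consider
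$$x_w=\max\bigl(\{0\}\cup\{x_v-c_u(v,w): v\to w\}\bigr).\tag{1}$$

**Lemma 1** (Attenuation) *Eq. (1) defines a $q$-valued theory on $G$. In it, $\operatorname{eff}(X,Z,Y)$ is at least the probability that some path from $X$ to $Y$ avoiding $Z$ costs at most $q-2$.*

*Proof:* Fix a state and an intervention, and call the remaining nodes free. The equations are monotone, so iterating them from zero on the free nodes reaches a solution.

We claim that in any solution, the value of a free node $w$ is the maximum of $0$ and the numbers $x_v-\operatorname{cost}(\pi)$. Here $\pi$ ranges over paths to $w$ that start at a fixed node $v$ and are otherwise free. Induction along $\pi$ shows that $x_w$ is at least this maximum. For the converse, suppose $x_w>0$. Step to a parent attaining the maximum in Eq. (1), and repeat while the current node is free. Each step raises the value by the cost of the arrow, so no node can recur. The steps end at a fixed node and trace a path attaining $x_w$. The claim, and hence uniqueness, follows.

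Now set $Z$ to zero. Setting $X=0$ gives $Y=0$. Setting $X=q-1$ gives $Y>0$ whenever a path as in the statement exists. □

In an acyclic graph all costs can be zero, so binary variables give effect 1 at every finite distance. On a single cycle of any length, one arrow of cost 1 suffices, so three values give effect 1. An obstruction for larger $q$ must come from many interlocking cycles.

### 3.2 The Law of Decay

A *descent* of a sequence is a place where a term exceeds the next. Let $\Phi(q,\ell)$ be the probability that a uniformly random permutation of $\ell+1$ objects has at most $q-2$ descents.

**Theorem 1** (Decay) *Let $q\ge2$.*

*(i) Every graph is the causal graph of a $q$-valued theory in which, for all $\ell\ge1$, every triple at distance at most $\ell$ has $\operatorname{eff}\ge\Phi(q,\ell)$.*

*(ii) For every $\ell\ge1$ and $\varepsilon>0$, there is a graph on which every $q$-valued theory has a triple at distance $\ell$ with $\operatorname{rel}\le\Phi(q,\ell)+\varepsilon$.*

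**Theorem 2** (Horizon) *Let $q\ge2$.*

*(i) On every graph there is a $q$-valued theory with a single exogenous state in which every triple at distance at most $q-2$ has $\operatorname{eff}=1$.*

*(ii) There is a graph on which every $q$-valued theory with independent disturbances has a triple at distance $q-1$ with $\operatorname{rel}=0$. It is therefore the causal graph of no stable $q$-valued theory with independent disturbances.*

We will need a classical expression for $\Phi$ [Stanley, 1977]. Let $\xi_0,\dots,\xi_\ell$ be independent and uniform on $[0,1]$. The fractional parts of their partial sums are again independent and uniform, and have a descent exactly when the sum passes an integer. Thus
$$\Phi(q,\ell)=\Pr[\xi_0+\dots+\xi_\ell\le q-1]=\frac1{(\ell+1)!}\sum_{j=0}^{q-1}(-1)^j\binom{\ell+1}{j}(q-1-j)^{\ell+1},\tag{2}$$
the second equality being inclusion–exclusion. For fixed $q$ and growing $\ell$, this is asymptotic to $(q-1)^{\ell+1}/(\ell+1)!$.

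| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ |
|---|---|---|---|---|---|
| $q=2$ | 1/2 | 1/6 | 1/24 | 1/120 | 1/720 |
| $q=3$ | 1 | 5/6 | 1/2 | 9/40 | 29/360 |
| $q=4$ | 1 | 1 | 23/24 | 31/40 | 1/2 |

Table 1: The best effect that can be guaranteed at distance $\ell$ with $q$ values.

### 3.3 Lemmas on Signals

The values of $Z$ may be chosen to suit the path under test, so one arrow can act in many ways. We keep track of all of them.

**Definition 4** (Transfer System) *For an arrow $v\to w$, let $F_u(v,w)$ be the set of maps $x_v\mapsto f_w(\mathbf{pa}_w,u)$ obtained by fixing the other parents of $w$. The* transfer systems *of $T$ are the families $F_u$ and, if $T$ has independent disturbances, also the family $F_*(v,w)=\bigcup_uF_u(v,w)$.*

**Definition 5** (Signal) *Fix a transfer system $F$. A* signal *is a list $(v,a,b)$, where $a\ne b$ are values of $v$. It* leads to *the signal $(w,a',b')$ along $v\to w$ if some $g\in F(v,w)$ has $g(a)=a'$ and $g(b)=b'$. A walk* conducts *if its successive nodes can be given signals, each leading to the next. A closed walk* returns a signal *if this can be done with the first and last signals equal.*

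A path $v_0\to\dots\to v_\ell$ is *induced* if there are no other arrows among its nodes. Its triple is $(v_0,Z,v_\ell)$, where $Z$ consists of all nodes off the path. This triple has distance $\ell$.

**Lemma 2** (Averaging) *Let $\Pi$ be a nonempty family of induced paths. Suppose that in each transfer system of $T$, at most a fraction $\theta$ of them conduct. Then:*

*(a) some path of $\Pi$ has a triple with $\operatorname{rel}\le\theta$;*

*(b) if $T$ has independent disturbances, at least a fraction $1-\theta$ have $\operatorname{rel}=0$;*

*(c) if $T$ is faithful to $G$, it has at least $1/\theta$ exogenous states.*

*Proof:* Fix $u$ and the values of $Z$. Then $v_\ell$ is computed from $v_0$ by a composition of maps from $F_u$. If the composition separates two values, their images remain distinct at every stage, so the path conducts. If an interior node is also held fixed, $v_0$ cannot influence $v_\ell$. Hence rel is at most the probability that the path conducts in $F_u$.

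Averaging over $\Pi$ gives (a). A path that does not conduct in $F_*$ conducts in no $F_u$, which gives (b). In a faithful theory each path of $\Pi$ conducts in some $F_u$, which gives (c). □

Call a closed walk $v_0\to\dots\to v_m=v_0$ *clean* if the parent sets of $v_1,\dots,v_m$ are pairwise disjoint. The next lemma is a form of the familiar fact that a self-confirming loop has two equilibria. It is our only use of uniqueness in the impossibility results.

**Lemma 3** (No Return) *In any transfer system, no clean closed walk returns a signal.*

*Proof:* Suppose one does. Its nodes $v_1,\dots,v_m$ are distinct, since their parent sets are nonempty and disjoint. Each node of the walk is a parent of its successor, so $v_{i-1}$ is the only parent of $v_i$ on the walk. The other parents of $v_i$ lie off the walk and have no other child on it.

We can therefore fix all nodes off the walk so that the required maps act simultaneously. In the case of $F_*$, we also choose each $u_{v_i}$ as required, which independence permits. The first values of the signals solve this subtheory, and so do the second values. This contradicts uniqueness. □

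A definite automaton with $q$ states forgets its initial state within $q-1$ steps, because a partition of the states can be coarsened only $q-1$ times [Perles *et al.*, 1963]. We adapt that argument to a network, allowing some exceptional arrows. Say that a transfer system is *$d$-thin* if every nonempty set $H$ of signals has a member that leads into $H$ along at most $d$ arrows.

**Lemma 4** (Schedule) *If $F$ is $d$-thin, there are a sequence $\sigma$ of nodes and a set $R$ of arrows such that:*

*(a) each node occurs at most $q-1$ times in $\sigma$;*

*(b) at most $(q-1)d$ arrows of $R$ leave each node;*

*(c) every conducting walk with no arrow in $R$ is a subsequence of $\sigma$.*

*Proof:* We maintain a partition of the values of each node, starting with singletons. At step $j=1,2,\dots$, let $H$ consist of the signals whose two values lie in different blocks. If $H$ is empty, stop. Otherwise choose $(v,a,b)\in H$ that leads into $H$ along at most $d$ arrows. Add these arrows to $R$, merge the blocks of $a$ and $b$, and record $v$. Let $\sigma$ be the final record in reverse order. At most $q-1$ merges occur at any node, which proves (a) and (b).

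Let $\tau_v(a,b)$ be the step at which $a$ and $b$ come to share a block, with $\tau_v(a,a)=0$. We claim that if $v\to w$ is not in $R$, $g\in F(v,w)$, and $a\ne b$, then
$$\tau_w(g(a),g(b))<\tau_v(a,b).\tag{3}$$
Put $j=\tau_v(a,b)$. The values $a$ and $b$ are joined by a chain of pairs chosen at $v$ in steps no later than $j$. Since the arrow is not in $R$, the two images of each such pair already shared a block when that pair was chosen. So $g(a)$ and $g(b)$ shared a block before step $j$, proving Eq. (3).

Along a conducting walk that avoids $R$, the numbers $\tau$ of the signals are positive and strictly decreasing. Each is a step that recorded the corresponding node. This proves (c). □

### 3.4 The Extremal Graphs

For a large prime $p$, let $G_p$ have node set $\mathbb F_p^3$ and arrows
$$v\to v+(s,s^2,s^3),\qquad s\in\mathbb F_p\setminus\{0\}.$$
It has $N=p^3$ nodes, each with $D=p-1$ parents and $D$ children. A *random walk* starts at a uniform node and follows uniform outgoing arrows. The following facts are proved in Appendix A.

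**Lemma 5** *For all sufficiently large primes $p$:*

*(a) for $j\ge7$, at most $2D^j/N$ walks of $j$ steps have given endpoints;*

*(b) for any sets $A_0,\dots,A_\ell$, the probability that a random walk has $v_i\in A_i$ for all $i$ is within $3\ell/\sqrt p$ of $\prod_i(|A_i|/N)$;*

*(c) for $i\ge1$, at most $6D^{i-1}$ walks of $i$ steps from a node $v$ end at a node that shares a parent with $v$ (including $v$ itself).*

The sampling step in the next proof follows the argument for rainbow cycles in [Akrami *et al.*, 2022].

**Lemma 6** (Thinness) *Fix $q$ and $0<\delta<1$. For all sufficiently large $p$, every transfer system of every $q$-valued theory on $G_p$ is $\delta D$-thin.*

*Proof:* (By contradiction) Suppose every member of a nonempty set $H$ leads into $H$ along more than $\delta D$ arrows. For each member and each such arrow, select one successor in $H$. Following these selections, each $\alpha\in H$ can travel along at least $(\delta D)^7$ walks of seven steps. Each of these walks determines a final signal.

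Put $\kappa=\delta^7/(4q^2)$. Write $\alpha\Rightarrow\beta$ if at least $2\kappa D^7/N$ of these walks take $\alpha$ to $\beta$. Since $|H|\le q^2N$, the signals $\beta$ that fail this test account for at most $(\delta D)^7/2$ walks. By Lemma 5(a), no signal accounts for more than $2D^7/N$. Hence each $\alpha$ has at least $\delta^7N/4=\kappa q^2N$ successors under $\Rightarrow$. These make up at least a fraction $\kappa$ of $H$, and $|H|\ge\kappa N$.

Choose $t\ge2$, depending only on $\kappa$, with $t(1-\kappa)^{t-1}\le1/2$. Draw $\alpha_1,\dots,\alpha_t$ independently and uniformly from $H$. With probability at least $1/2$, every index $i$ has an index $i'\ne i$ with $\alpha_i\Rightarrow\alpha_{i'}$. In that event, some sequence of distinct indices forms a cycle under $\Rightarrow$. There are at most $t^{t+1}$ such sequences. So, for some $j$ with $2\le j\le t$, at least $|H|^j/(2t^{t+1})$ tuples in $H^j$ satisfy
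$$\beta_1\Rightarrow\beta_2\Rightarrow\dots\Rightarrow\beta_j\Rightarrow\beta_1.$$

Put $m=7j$. Each tuple yields at least $(2\kappa D^7/N)^j$ closed walks of $m$ steps that return a signal. (Closed walks are counted with their starting position.) A walk together with $\beta_1$ determines the tuple, so each walk arises at most $q^2$ times. The number of closed walks of $m$ steps that return a signal is therefore at least
$$\frac{(2\kappa^2)^t}{2q^2t^{t+1}}\,D^m.\tag{4}$$

By Lemma 3, none of them is clean. A closed walk that is not clean has two positions sharing a parent, the second $i$ steps after the first, with $1\le i\le m/2$. There are at most $m^2$ choices of the positions and $N$ choices of the first node. Lemma 5(c) allows at most $6D^{i-1}$ choices of the next $i$ steps. Since $m-i\ge7$, Lemma 5(a) allows at most $2D^{m-i}/N$ ways to close the walk. The total is at most $12m^2D^{m-1}$. As $m\le7t$, this is less than (4) for large $p$. □

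It remains to bound the number of walks that one schedule can accommodate. We use the greedy waiting-time argument from the study of superpatterns [Hunter, 2021].

**Lemma 7** (Waiting) *Fix $q,\ell$ and $\varepsilon>0$. For all sufficiently large $p$ and every sequence $\sigma$ of at most $(q-1)N$ nodes, a random walk $v_0,\dots,v_\ell$ is a subsequence of $\sigma$ with probability at most $\Phi(q,\ell)+\varepsilon$.*

*Proof:* Fix an integer $K$ and put $b=\lceil(q-1)N/K\rceil/N$. Cut $\sigma$ into $K$ consecutive pieces, possibly empty, of length at most $bN$. Let $A_j$ be the set of nodes in piece $j$. If the walk is a subsequence of $\sigma$, then
$$v_i\in A_{j_i}\ \ (0\le i\le\ell)\quad\text{for some }j_0\le\dots\le j_\ell.\tag{5}$$
The sets $A_j$ divide the nodes into at most $2^K$ classes, and (5) depends only on the classes of the $v_i$. By Lemma 5(b), replacing the walk with independent uniform nodes changes the probability of (5) by at most $2^{K(\ell+1)}\cdot3\ell/\sqrt p$.

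So let the $v_i$ be independent. Put $j_{-1}=1$, and let $j_i$ be the least index $j\ge j_{i-1}$ with $v_i\in A_j$. Put $w_i=b(j_i-j_{i-1}+1)$, with $w_i=\infty$ once the search has failed. Any $h$ pieces contain at most a fraction $hb$ of the nodes. Thus, for all $x\ge0$,
$$\Pr[w_i\le x\mid v_0,\dots,v_{i-1}]\le x.$$
Replacing $w_\ell,\dots,w_0$ in turn with independent uniform variables gives $\Pr[\sum_i w_i\le y]\le\Pr[\sum_i\xi_i\le y]$ for every $y$.

When (5) holds, the search succeeds and $\sum_iw_i\le b(K+\ell)$. This bound tends to $(q-1)(1+\ell/K)$ as $p$ grows. Since $\sum_i\xi_i$ has a continuous distribution, the lemma follows from Eq. (2) by taking first $K$ and then $p$ large. □

### 3.5 Proofs of the Decay and Horizon Theorems

*Theorem 1(i).* Let $u$ be a uniformly random ranking of the nodes. Charge 1 for an arrow that goes down in rank, and 0 otherwise. Every cycle has positive cost. The cost of a path is the number of descents in the ranks of its nodes. A given path with at most $\ell$ arrows therefore costs at most $q-2$ with probability at least $\Phi(q,\ell)$, and Lemma 1 applies. Every arrow has positive effect with all other nodes held fixed, so $G$ is the causal graph. □

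*Theorem 2(i).* Charge 1 for every arrow and apply Lemma 1. □

*Theorem 1(ii).* Let $\Pi$ be the family of induced paths with $\ell$ arrows in $G_p$. We first show that a random walk $v_0,\dots,v_\ell$ belongs to $\Pi$ with probability tending to 1. Extend it by one more step. By Lemma 5(c), the parent sets of $v_0,\dots,v_{\ell+1}$ are pairwise disjoint except with probability at most $6(\ell+2)^2/D$. When they are disjoint, the nodes are distinct. An arrow $v_i\to v_j$ with $i,j\le\ell$ then makes $v_i$ a parent of both $v_{i+1}$ and $v_j$, forcing $j=i+1$.

Now take any transfer system of any $q$-valued theory on $G_p$. For fixed $\delta$ and large $p$, Lemmas 6 and 4 provide $\sigma$ and $R$ with $d=\delta D$. A random walk uses an arrow of $R$ with probability at most $\ell(q-1)\delta$. By Lemma 7, it is a subsequence of $\sigma$ with probability at most $\Phi(q,\ell)+\delta$. Every conducting walk does one or the other.

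Choose $\delta$ small and then $p$ large, depending only on $q,\ell,\varepsilon$. Then
$$\text{at most a fraction }\Phi(q,\ell)+\varepsilon\text{ of the paths in }\Pi\text{ conduct.}\tag{6}$$
Lemma 2(a) completes the proof. □

*Theorem 2(ii).* Only one permutation of $q$ objects has more than $q-2$ descents, so $\Phi(q,q-1)=1-1/q!$. Apply (6) with $\ell=q-1$ and $\varepsilon<1/q!$, and use Lemma 2(b). □

### 3.6 Why Transitivity Must Fail

Galles and Pearl refute the transitivity axiom,
$$CI_T(X,Z,Y)\Longrightarrow CI_T(X,Z,a)\vee CI_T(a,Z,Y),$$
by choosing suitable functions. On some graphs no choice avoids the failure.

**Corollary 1** *For each $q\ge3$, some graph $G$ is the causal graph of a $q$-valued theory with independent disturbances, and every such theory with causal graph $G$ violates transitivity.*

*Proof:* Take the graph from the proof of Theorem 2(ii). Part (i) of that theorem supplies a theory with this causal graph. In any such theory, some induced path $v_0\to\dots\to v_{q-1}$ satisfies $CI_T(v_0,Z,v_{q-1})$, where $Z$ is the set of nodes off the path. Each $v_{i-1}$ is relevant to $v_i$ given $Z$, because $f_{v_i}$ depends on it and the other parents of $v_i$ lie in $Z$. Let $i$ be least with $CI_T(v_0,Z,v_i)$. Then $i\ge2$, and the axiom fails for $a=v_{i-1}$. □

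## 4 Causal Relevance in Sparse Graphs

### 4.1 Bounds in Terms of Size

The graphs $G_p$ have size and degree far larger than $q$. We now show that the obstruction persists at bounded degree, even when $q$ is a fixed power of the size.

**Theorem 3** (Sparse Graphs)

*(i) On every graph with $n$ nodes there is a binary theory with $\operatorname{eff}\ge1/(n2^{n-1})$ for all triples at finite distance. There is also an $(n+1)$-valued theory, with a single exogenous state, in which all these triples have $\operatorname{eff}=1$.*

*(ii) For $0<\varepsilon<1/4$ there are constants $\Delta$ and $c>0$ with the following property. For all large $n$, there is a graph $G$ on $n$ nodes, with in-degrees and out-degrees at most $\Delta$, such that whenever $q\le n^{1/4-\varepsilon}$:*

- *every $q$-valued theory on $G$ has a triple at finite distance with $\operatorname{rel}\le2^{-cn}$;*
- *every $q$-valued theory on $G$ with independent disturbances has such a triple with $\operatorname{rel}=0$;*
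- *every $q$-valued theory faithful to $G$ has at least $2^{cn}$ exogenous states.*

Thus the best effect that can be guaranteed on all graphs with $n$ nodes is $2^{-\Theta(n)}$ throughout the range $2\le q\le n^{1/4-\varepsilon}$, and is 1 for $q\ge n+1$. In the worst case, $\Theta(\log n)$ bits per variable are necessary and sufficient for stability with independent disturbances.

### 4.2 The Construction

Put $\eta=\varepsilon^2/13$. By Stirling's formula, we can choose $\Delta\ge3$ with
$$((\Delta-1)!)^{1/\Delta}\ge\Delta^{1-\eta/2}.\tag{7}$$
Let $r$ be the largest even integer with $(\Delta+1)r\Delta^r\le n$, and put $k=\Delta^r$. Then $n=\Theta(k\log k)$. Asymptotic notation in this section treats $\varepsilon$ and $\Delta$ as constants.

Let $B$ be the wrapped butterfly. Its nodes are pairs $(j,w)$, with $j$ taken modulo $r$ and $w\in\{1,\dots,\Delta\}^r$. For $1\le j\le r$, there is an arrow $(j-1,w)\to(j,w')$ whenever $w$ and $w'$ agree outside coordinate $j$.

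The $k$ nodes at level 0 are the *terminals*, and we identify them with words. From a terminal $a$ to a terminal $b$ there is exactly one walk of $r$ steps, called the *route* from $a$ to $b$. Its word at level $j$ is
$$b_1\cdots b_j\,a_{j+1}\cdots a_r.\tag{8}$$

Form $G$ by inserting a new node in the middle of each arrow of $B$, and adding isolated nodes to bring the total to $n$. Every path of $B$ becomes an induced path of $G$. Every simple cycle of $B$ becomes a clean closed walk.

A *tour* is a sequence of distinct terminals whose successive routes together form a path of $B$. It is *full* if it contains all $k$ terminals, and it *conducts* if the corresponding path of $G$ does.

### 4.3 Proof of the Sparse Graph Theorem

**Lemma 8** *There are at least $k^{(1-\eta/2)k}$ full tours.*

*Proof:* For $1\le j\le r$, a *switch* at level $j$ is a word with coordinate $j$ erased. Regard the node $(j,w)$ of $B$ as an edge from the switch of $w$ at level $j$ to its switch at level $j+1$, reading levels cyclically. This gives a strongly connected graph on $rk/\Delta$ switches, with all in-degrees and out-degrees equal to $\Delta$. Its Euler circuits are the Hamiltonian cycles of $B$.

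The number of Euler circuits in a connected Eulerian directed graph is $\prod_v(\operatorname{outdeg}(v)-1)!$ times the number of spanning trees directed toward a given root [van Aardenne-Ehrenfest and de Bruijn, 1951]. So $B$ has at least $((\Delta-1)!)^{rk/\Delta}$ Hamiltonian cycles. Read from a fixed terminal, they give distinct full tours. Now apply Eq. (7). □

The next proof splices two paths that carry the same labels. This device is familiar from lower bounds for locally checkable proofs [Göös and Suomela, 2016].

**Lemma 9** *Let $q\le n^{1/4-\varepsilon}$, and let $m$ be the largest power of $\Delta$ not exceeding $k^{1/2-\varepsilon}$. For large $n$, at most $k^{(1-\eta)m}$ tours of $m$ terminals conduct in any transfer system of a $q$-valued theory on $G$.*

*Proof:* Call a terminal of a tour *crowded* if another terminal of the tour has the same first half or the same second half. This depends only on the set of terminals.

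*Tours with more than $\varepsilon m/3$ crowded terminals.* For one of the two halves, more than $\varepsilon m/6$ terminals share that half with another terminal. At least half of these share it with an earlier terminal. A position that repeats a half of an earlier terminal can be filled in at most $2m\sqrt k$ ways. Choosing the set of such positions first, we find that the number of these tours is at most
$$2^mk^m\bigl(2m/\sqrt k\bigr)^{\varepsilon m/12}\le k^{(1-\varepsilon^2/12+o(1))m}.\tag{9}$$

*Conducting tours with at most $\varepsilon m/3$ crowded terminals.* For each such tour, choose signals showing that it conducts, and record:

1. its set of terminals, without their order;
2. the signal at each terminal;
3. the set $J$ of positions that hold a crowded terminal or are adjacent to one, together with the terminal at each position of $J$.

We claim that the record determines the tour. Suppose two different tours $\pi,\pi'$ have the same record. Then $\pi'$ has a terminal $b$ immediately followed by a terminal $a$, although $a$ precedes $b$ in $\pi$. Neither is crowded, since otherwise both positions would be in $J$ and would be filled identically in $\pi$.

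Follow $\pi$ from $a$ to $b$, and return by the route from $b$ to $a$. Consider any route, from $b'$ to $a'$, in the first part of this closed walk. It has $b'\ne b$ and $a'\ne a$. Suppose it meets the returning route at a level $j$ with $0<j<r$. By Eq. (8), $a$ and $a'$ agree in their first $j$ coordinates, and $b$ and $b'$ agree in their last $r-j$. If $j\ge r/2$ then $a$ is crowded, and otherwise $b$ is. So there is no such meeting, and the closed walk is a simple cycle of $B$.

Along $\pi$, the recorded signal at $a$ is carried to the recorded signal at $b$. The route taken from $\pi'$ carries it back. A clean closed walk of $G$ thus returns a signal, contradicting Lemma 3. This proves the claim.

We have $|J|\le\varepsilon m$, $m=k^{1/2-\varepsilon+o(1)}$, and $q^2\le k^{1/2-2\varepsilon+o(1)}$. The number of records is therefore at most
$$\binom km\,q^{2m}\,2^m\,m^{\varepsilon m}\le\Bigl(\frac{2e\,k\,q^2m^{\varepsilon}}{m}\Bigr)^m\le k^{(1-\varepsilon/2+o(1))m}.\tag{10}$$
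For large $n$, the sum of (9) and (10) is at most $k^{(1-\eta)m}$. □

*Proof (of Theorem 3):*

(i) Consider the paths that are shortest for some triple. Such a path has no arrow skipping forward, so it is determined by its first node and its set of nodes. There are at most $n2^{n-1}$ of them. If there are none, the claim is empty. Otherwise let $u$ select one uniformly, and charge 0 for its arrows and 1 for all others. Lemma 1 with $q=2$ gives the first claim. The second is Theorem 2(i) with $q=n+1$.

(ii) Since $m$ divides $k$, a conducting full tour splits into $k/m$ conducting tours of $m$ terminals, and these determine it. By Lemma 9, at most $k^{(1-\eta)k}$ full tours conduct in any transfer system. By Lemma 8, they form a fraction at most $k^{-\eta k/2}$ of all full tours. As $n=\Theta(k\log k)$, this fraction is at most $2^{-cn}$ for some $c>0$ depending only on $\varepsilon$. The three assertions are now the three parts of Lemma 2. □

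## 5 Conclusions

When does an unintercepted path justify expecting an effect? In an acyclic graph, a single binary theory can meet all such expectations at full strength. With feedback and finitely many values, they compete with the requirement that every experiment have a unique outcome. We have found the exact worst-case terms of this competition: effects of size $\Phi(q,\ell)$ at distance $\ell$, and a horizon of $q-2$ arrows when disturbances are independent.

Stability is commonly defended on the ground that its violations require a coincidence among parameters. For the graphs constructed here, that defense is unavailable. With independent disturbances and the stated number of values, every admissible choice of mechanisms has irrelevances that the graph does not display. Shared disturbances can restore faithfulness, but in the sparse examples they leave some effects exponentially small.

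These results concern worst-case graphs and irrelevance under intervention. They do not address faithfulness for observational conditional independence. We also leave open the exact number of values that suffices, on every graph with $n$ nodes, for a stable theory with independent disturbances. It lies between $n^{1/4-o(1)}$ and $n+1$.

## A Appendix: Properties of the Graphs $G_p$

We prove Lemma 5. Write $\gamma(s)=(s,s^2,s^3)$. Let $M$ be the transition matrix of the random walk, and let $Q$ be the matrix with all entries $1/N$.

The additive characters of $\mathbb F_p^3$ form an orthogonal basis of eigenvectors of $M$. A nontrivial character has eigenvalue $D^{-1}\sum_{s\ne0}\exp(2\pi i\,h(s)/p)$, for a polynomial $h$ of degree 1, 2 or 3. Weil's bound states that, for a polynomial of degree $d$ with $1\le d<p$, the corresponding sum over all $s\in\mathbb F_p$ has modulus at most $(d-1)\sqrt p$ [Weil, 1948]. Hence, in operator norm and for $p\ge7$,
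$$\|M-Q\|\le\frac{2\sqrt p+1}{p-1}\le\frac3{\sqrt p}.$$

(a) Since $M^j-Q=(M-Q)^j$, every entry of $M^j$ is at most $1/N+(3/\sqrt p)^j$. For $j\ge7$ and large $p$, this is at most $2/N$.

(b) Let $I_i$ be the diagonal projection onto $A_i$, and let $\mathbf e$ be the constant unit vector. The probability is $\mathbf e^{\mathsf T}I_0MI_1\cdots MI_\ell\,\mathbf e$. All factors have norm at most 1, so replacing one $M$ with $Q$ changes this by at most $3/\sqrt p$. Replacing all $\ell$ of them gives $\prod_i(|A_i|/N)$.

(c) The walk with steps $\gamma(s_1),\dots,\gamma(s_i)$ ends at a node sharing a parent with its start exactly when
$$\gamma(s_1)+\dots+\gamma(s_i)+\gamma(t)=\gamma(t')$$
for some nonzero $t,t'$. For $p>3$, Newton's identities show that $\gamma(a)+\gamma(b)+\gamma(c)$ determines the multiset $\{a,b,c\}$.

If $i\le2$, pad both sides to three terms with $\gamma(0)=0$. The left multiset has at least two nonzero members and the right has one, so there are no solutions. If $i\ge3$, there are $D^{i-1}$ choices of $t,t',s_4,\dots,s_i$, and each leaves at most six choices of $(s_1,s_2,s_3)$. □

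## References

[Akrami *et al.*, 2022] H. Akrami, N. Alon, B.R. Chaudhury, J. Garg, K. Mehlhorn, and R. Mehta. EFX allocations: Simplifications and improvements. arXiv:2205.07638, 2022.

[Boeken *et al.*, 2024] P. Boeken, P. Forré, and J.M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024. Revised 2026.

[Bonet, 2001] B. Bonet. A calculus for causal relevance. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 2001.

[Bongers *et al.*, 2021] S. Bongers, P. Forré, J. Peters, and J.M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5):2885–2915, 2021.

[Bridoux *et al.*, 2019] F. Bridoux, M. Gadouleau, and G. Theyssier. Expansive automata networks. arXiv:1902.08007, 2019.

[Galles and Pearl, 1997] D. Galles and J. Pearl. Axioms of causal relevance. *Artificial Intelligence*, 97:9–43, 1997. Terminology and numbering here follow the manuscript version.

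[Göös and Suomela, 2016] M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing*, 12(19):1–33, 2016.

[Halpern, 2000] J.Y. Halpern. Axiomatizing causal reasoning. *Journal of Artificial Intelligence Research*, 12:317–337, 2000.

[Hunter, 2021] Z. Hunter. An asymptotically tight lower bound for superpatterns with small alphabets. arXiv:2108.05474, 2021.

[Meek, 1995] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 1995.

[Perles *et al.*, 1963] M. Perles, M.O. Rabin, and E. Shamir. The theory of definite automata. *IEEE Transactions on Electronic Computers*, EC-12:233–243, 1963.

[Spirtes *et al.*, 1993] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search.* Springer-Verlag, New York, 1993.

[Stanley, 1977] R.P. Stanley. Eulerian partitions of a unit hypercube. In M. Aigner, editor, *Higher Combinatorics*. Reidel, Dordrecht, 1977.

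[Uhler *et al.*, 2013] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41(2):436–463, 2013.

[van Aardenne-Ehrenfest and de Bruijn, 1951] T. van Aardenne-Ehrenfest and N.G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[Weil, 1948] A. Weil. On some exponential sums. *Proceedings of the National Academy of Sciences*, 34:204–207, 1948.
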